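\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\C}{\mathscr C}
\newcommand{\Law}{\mathscr L}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathsf A}
\renewcommand{\L}{\mathsf L}
\renewcommand{\d}{\mathrm d}

\title{\bf The sharp sampling threshold for least squares estimation of path-distribution dependent stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least squares estimator of a drift parameter in a path-distribution dependent stochastic differential equation with small dispersion $\eps$, observed at $n$ equidistant times. We assume Lipschitz coefficients and initial path, nondegenerate noise and a well-separated true parameter, but no regularity in the parameter. As $\eps\to0$ and $n\to\infty$, the estimator is consistent for all such equations if and only if $\eps^2(\log n)^{3/2}\to0$. Thus too many observations can destroy consistency, and a theorem of Ren and Wu, stated with no restriction on $n$, requires one. We also find the threshold for every concave modulus of continuity in the parameter. Finally, for a scalar drift $\theta g(X_t)$ with an unknown normalised Lipschitz functional $g$, additive noise and true value $\theta=0$, we obtain the limit law when $\eps(\log n)^{3/2}\to\lambda<\infty$. It is Gaussian only for $\lambda=0$.
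\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) with a small dispersion parameter $\eps$ describe dynamical systems under weak random forcing. Their drift often contains an unknown parameter $\theta$, which has to be recovered from one trajectory on a fixed time interval; see the monograph \cite{Ku}. When the trajectory is recorded at $n$ times, the likelihood is rarely explicit, and the least squares estimator (LSE for short) is the usual substitute. One then asks which relations between $n$ and $\eps$ make it work.

There is a large literature on this question; see, e.g., \cite{GS,SU} for diffusions, \cite{LSS} for L\'evy noise and \cite{NS} for delay equations. In these works the drift is smooth in $\theta$, and the conditions linking $n$ with $\eps$ ask that $n$ be large enough. For instance, the limit laws are derived under $n\eps\to\infty$ in \cite{LSS} and under $\sqrt n\,\eps\to\infty$ in \cite{NS}.

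Ren and Wu \cite{RW} introduced the LSE for path-distribution dependent SDEs. Their consistency theorem \cite[Theorem 3.1]{RW} is unusually general. The drift may depend on a whole window of the past and on its law, it is Lipschitz for the uniform norm, no regularity in $\theta$ is assumed, and $n$ is unrestricted. The proof, however, passes from convergence of the contrast at each $\theta$ to uniform convergence without further argument. (The sequel \cite{RW2} assumes differentiability in $\theta$.) In classical nonlinear regression, compactness and suitable continuity would justify this step \cite{Je}. We show that they do not here, and we determine exactly how far the theorem extends.

Our results are the following. The first two concern equations satisfying the Lipschitz and nondegeneracy conditions of \cite{RW}, with a well-separated true parameter.
\begin{enumerate}
\item The LSE is consistent for all such equations if and only if
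\[
\log n=o(\eps^{-4/3}).
\]
Otherwise it fails, along a subsequence, for a scalar equation with additive noise whose drift is jointly continuous and does not depend on the law.
\item If the drift is also required to have a concave modulus of continuity $\omega$ in $\theta$, the necessary and sufficient condition becomes
\begin{equation}\label{R}
R_\omega(n,\eps):=\eps\sum_{1\le j\le\log_2n}\min\big\{\eps\sqrt j,\ 2^{j/2}\omega(2^{-2^j})\big\}\longrightarrow0 .
\end{equation}
The squared error of the fitted drift is $O_\P(\eps^{4/3}+n^{-2}+R_\omega)$, and the last term cannot be improved in the range $\eps^{4/3}\le R_\omega\le1$.
\item The same effect occurs in the scalar model $\d X=\theta g(X_t)\d t+\eps\,\d B$ with zero initial path, where $g$ is an unknown $1$-Lipschitz functional with $g(0)=1$. If the true value is $\theta=0$ and $\eps(\log n)^{3/2}\to\lambda<\infty$, then $\eps^{-1}\hat\theta\to B(1)+\kappa\lambda\,{\rm sgn}\,B(1)$ for a universal constant $\kappa>0$.
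\end{enumerate}
The failures require exponentially many observations and a rich family of drifts. They do not affect results for smooth finite-dimensional models.

The exponent $3/2$ comes from the memory. By L\'evy's theorem, two windows at time lag $2^{-j}$ are about $\eps\sqrt j\,2^{-j/2}$ apart in the uniform norm. A Lipschitz drift can therefore oscillate by this amount at each dyadic scale. By fitting the noise it lowers the normalised contrast by about $\eps^2\sqrt j$ at scale $j$, and the scales $j\le\log_2n$ add up.

Several ingredients are classical. Examples of inconsistent likelihood estimators go back at least to Bahadur \cite{Ba}, and Birg\'e and Massart \cite{BM} showed that minimum contrast estimators can be suboptimal over large H\"older classes. Our upper bound uses Dudley's chaining \cite{Du}, applied to martingales as in \cite{Ni}. The integral test in Example \ref{exa} is the one known for Gaussian processes \cite{Fe,MS}. Building H\"older functions from signed tents follows Ciesielski \cite{Ci}, and the variational problem behind $\kappa$ is a Gaussian analogue of the dual of the critical assignment problem discussed in \cite{GT}. Subsampling is known to be needed when a misspecified model is fitted to multiscale data \cite{PS}, whereas our model is correctly specified. To our knowledge, the thresholds above are new. The main new step is Lemma \ref{block}, in which a few digits of $\theta$ allow a Lipschitz functional to read the time from a Brownian window.

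Section \ref{s2} fixes the framework and recalls the LSE. Section \ref{s3} proves consistency below the threshold, and Section \ref{s4} proves inconsistency above it. Section \ref{s5} treats the limit law. The letter $c$ denotes a positive constant, independent of $n$, $\eps$ and $\theta$, whose value may vary.

\section{Preliminaries}\label{s2}

Fix $T,r_0>0$. Let $\C=C([-r_0,0];\R^d)$ carry the uniform norm $\|\cdot\|_\infty$, and let $\mathcal P_2(\C)$ be the space of laws on $\C$ with finite second moment, with the Wasserstein distance $\W_2$. The window of a path $x$ at time $t$ is $x_t=x(t+\cdot)\in\C$, and $\Law_\zeta$ is the law of $\zeta$. Let $\Theta\subset\R^p$ be open, bounded and convex, and let $B$ be an $m$-dimensional Brownian motion. For $\eps\in(0,1)$ consider
\begin{equation}\label{sde}
\d X(t)=b(X_t,\Law_{X_t},\theta)\,\d t+\eps\,\sigma(X_t,\Law_{X_t})\,\d B(t),\qquad t\in(0,T],\quad X_0=\xi\in\C .
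\end{equation}
The true parameter is $\theta_0\in\Theta$. The assumptions of \cite{RW} are as follows.
\begin{enumerate}
\item[({\bf A1})] $b(\cdot,\cdot,\theta)$ and $\sigma$ are Lipschitz on $\C\times\mathcal P_2(\C)$, uniformly in $\theta\in\bar\Theta$.
\item[({\bf A2})] $\hat\sigma:=(\sigma\sigma^*)^{-1}$ exists and is Lipschitz on $\C\times\mathcal P_2(\C)$.
\item[({\bf A3})] $\xi$ is Lipschitz.
\end{enumerate}
Under ({\bf A1}), equation \eqref{sde} has a unique strong solution \cite{HRW}. Let $X^0$ be the solution for $\eps=0$ and $\theta=\theta_0$, and put
\[
\Xi(\theta)=\int_0^T\big|\hat\sigma(X^0_t,\delta_{X_t^0})^{1/2}\{b(X^0_t,\delta_{X_t^0},\theta)-b(X^0_t,\delta_{X_t^0},\theta_0)\}\big|^2\d t .
\]
We use identifiability in the following form.
\begin{enumerate}
\item[({\bf A4})] $\inf\{\Xi(\theta):\theta\in\bar\Theta,\ |\theta-\theta_0|\ge r\}>0$ for every $r>0$.
\end{enumerate}
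If $\Xi$ is continuous, this just says that $\Xi(\theta)>0$ for $\theta\ne\theta_0$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Regularity in $\theta$ is measured by the next condition.
\begin{enumerate}
\item[({\bf C}$_\omega$)] $|b(\zeta,\mu,\theta)-b(\zeta,\mu,\theta')|\le c\,\{1+\|\zeta\|_\infty+\W_2(\mu,\delta_0)\}\,\omega(|\theta-\theta'|)$ for all $\zeta,\mu,\theta,\theta'$.
\end{enumerate}
We also allow $\omega\equiv\infty$, for which ({\bf C}$_\omega$) is void. Throughout,
\[
J=\lfloor\log_2n\rfloor,\qquad \eta_j=2^{-2^j},\qquad u_j=\min\{\eps\sqrt j\,2^{-j/2},\ \omega(\eta_j)\},\qquad \rho(h)=\sqrt{h\log(\mathrm e/h)} .
\]
The sequence $(u_j)_{j\ge1}$ is nonincreasing and $\rho$ increases on $[0,1]$. By \eqref{R},
\[
R_\omega=\eps\sum_{j=1}^J2^{j/2}u_j,\qquad R_\infty\asymp\eps^2(\log n)^{3/2}.
\]

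Let $n\ge2$, $\delta=T/n$ and $t_k=k\delta$, where $r_0/\delta$ is an integer. For a process $Z$, let $\hat Z_k\in\C$ be the piecewise linear function that agrees with $Z_{t_k}$ at the multiples of $\delta$, and let $\mu_k=\Law_{\hat Z_k}$. The data are $(Z(t_k))_{k\le n}$, where $Z_0=\xi$ and
\begin{equation}\label{Z}
\d Z(t)=\beta(t)\,\d t+\eps\,\varsigma(t)\,\d B(t),\qquad \beta(t)=b(\bar Z_t,\Law_{\bar Z_t},\theta_0),\quad\varsigma(t)=\sigma(\bar Z_t,\Law_{\bar Z_t}).
\end{equation}
We treat two cases together. The choice $\bar Z_t=\hat Z_{\lfloor t/\delta\rfloor}$ gives the Euler--Maruyama scheme used in \cite{RW}, and $\bar Z_t=Z_t$ gives the solution of \eqref{sde} itself. With $\hat\sigma_k=\hat\sigma(\hat Z_k,\mu_k)$, the contrast of \cite{RW} is
\[
\Psi_{n,\eps}(\theta)=\eps^{-2}\delta^{-1}\sum_{k=0}^{n-1}P_k(\theta)^*\hat\sigma_kP_k(\theta),\qquad P_k(\theta)=Z(t_{k+1})-Z(t_k)-\delta\, b(\hat Z_k,\mu_k,\theta).
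\]
Set $\Phi_{n,\eps}(\theta)=\eps^2\{\Psi_{n,\eps}(\theta)-\Psi_{n,\eps}(\theta_0)\}$. An LSE $\hat\theta_{n,\eps}$ is any minimiser of $\Phi_{n,\eps}$ on $\bar\Theta$.

\begin{rem}
A minimiser exists when $b$ is continuous in $\theta$. Our upper bound uses only $\Phi_{n,\eps}(\hat\theta_{n,\eps})\le0$, and it holds in outer probability if measurability fails. As in \cite{RW}, the laws $\mu_k$ are regarded as given. This convention plays no role in Sections \ref{s4} and \ref{s5}, where the coefficients do not depend on the law and both choices of data equal $\eps B$.
\end{rem}

\begin{rem}\label{tools}
We shall use three classical facts.

(i) A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space \cite{Mc}.

(ii) For a scalar Brownian motion and each $\tau>0$, almost surely,
\[
\lim_{h\downarrow0}\ \sup_{h\le t\le\tau}|B(t)-B(t-h)|/\rho(h)=\sqrt2 ;
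\]
see \cite[Theorem 1.1.1]{CR}. Hence
\[
H_i:=\sup\big\{|B(t)-B(s)|/\rho(t-s):\ 0\le s<t\le1,\ t-s\le2^{-i}\big\}
\]
decreases to $\sqrt2$. Being a finite Gaussian seminorm, $H_0$ has all moments.

(iii) A continuous local martingale $N$ with $N(0)=0$ satisfies $\P(|N(T)|\ge x,\ \langle N\rangle(T)\le v)\le2\mathrm e^{-x^2/(2v)}$; see \cite[Chapter IV]{RY}.
\end{rem}

\section{The consistency of LSE}\label{s3}

Our first result bounds the error of the fitted drift.

\begin{thm}\label{upper}
Let {\rm({\bf A1})--({\bf A3})} and {\rm({\bf C}$_\omega$)} hold, where $\omega$ is a modulus or $\omega\equiv\infty$. Then
\[
\Xi(\hat\theta_{n,\eps})=O_\P\big(\eps^{4/3}+n^{-2}+R_\omega(n,\eps)\big).
\]
If {\rm({\bf A4})} also holds, then $\hat\theta_{n,\eps}\to\theta_0$ in probability whenever $\eps\to0$, $n\to\infty$ and $R_\omega(n,\eps)\to0$.
\end{thm}

The proof rests on two lemmas, in which the hypotheses of the first assertion are in force.

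\begin{lem}\label{window}
There are random variables $\Gamma=\Gamma_{n,\eps}$, bounded in $L^2$, such that
\begin{align}
\|\hat Z_k-\hat Z_{k'}\|_\infty&\le\Gamma\{h+\eps\rho(h)\},&&h=|k-k'|/n,\label{w1}\\
\|\hat Z_k-X^0_t\|_\infty+\|Z_t-X^0_t\|_\infty&\le\Gamma(\eps+\delta),&&t\in[t_k,t_{k+1}].\label{w2}
\end{align}
The corresponding laws satisfy the same bounds in $\W_2$, with a constant in place of $\Gamma$.
\end{lem}

\begin{proof}
By linear growth and the Burkholder--Davis--Gundy and Gronwall inequalities, every moment of $\sup_t|Z(t)|$ is bounded uniformly in $n$ and $\eps$; cf.\ \cite[Lemma 3.2]{RW}. The same then holds for $\sup_t|\beta(t)|$ and for $\nu:=1+\lfloor\sup_t\|\varsigma(t)\|\rfloor$.

Write a component of $\int_0^\cdot\varsigma\,\d B$ as $N=W(\langle N\rangle)$, with $W$ a Brownian motion. For $r\in\mathbb N$, let $H^{(r)}$ be the variable $H_0$ of Remark \ref{tools} for the Brownian motion $W(r^2T\,\cdot)/(r\sqrt T)$. Since $\d\langle N\rangle\le\nu^2\d t$,
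\[
|N(t)-N(s)|\le\sqrt T\,\nu H^{(\nu)}\rho(|t-s|/T).
\]
Moreover, $\E(\nu H^{(\nu)})^2\le\|H_0\|_{L^4}^2\sum_rr^2\P(\nu=r)^{1/2}\le c$. Together with ({\bf A3}), this gives $\Gamma'\ge1$, bounded in $L^2$, which dominates $\sup_t|\int_0^t\varsigma\,\d B|$ and satisfies
\[
|Z(t)-Z(s)|\le\Gamma'\{h+\eps\rho(h)\},\qquad s,t\in[-r_0,T],\quad|t-s|\le hT,\quad h\le1 .
\]
This proves \eqref{w1}. It also gives $\|\hat Z_k-Z_t\|_\infty\le c\,\Gamma'(\eps+\delta)$ for $t\in[t_k,t_{k+1}]$. Hence $D(t)=\sup_{s\le t}|Z(s)-X^0(s)|$ satisfies
\[
D(t)\le c\int_0^t\{D(s)+\|D(s)\|_{L^2}\}\,\d s+c\,\Gamma'(\eps+\delta).
\]
Gronwall's inequality, applied first in $L^2$ and then pathwise, yields \eqref{w2}. Taking $L^2$ norms gives the bounds in $\W_2$.
\end{proof}

For $0\le k<n$ set
\[
F_\theta(k)=b(\hat Z_k,\mu_k,\theta)-b(\hat Z_k,\mu_k,\theta_0),\qquad\chi_k=\hat\sigma_k\int_{t_k}^{t_{k+1}}\varsigma(t)\,\d B(t).
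\]
For a sequence $F$ write $S(F)=\sum_kF(k)^*\chi_k$ and $\|F\|_n^2=n^{-1}\sum_k|F(k)|^2$.

\begin{lem}\label{chain}
For every $\alpha>0$ there is $c_\alpha$ such that, for all $n$ and $\eps$, with probability at least $1-\alpha$,
\[
\eps|S(F_\theta)|\le c_\alpha\big\{\eps^{2/3}\|F_\theta\|_n+\eps^{4/3}+R_\omega\big\}\qquad\text{for all }\theta\in\bar\Theta .
\]
\end{lem}

\begin{proof}
Choose $K$ so that $\Omega_K=\{\Gamma\le K\}$ has probability at least $1-\alpha/2$. Constants may now depend on $K$. On $\Omega_K$, the quantities $\hat Z_k$, $\hat\sigma_k$, $\hat\sigma_k^{-1}$ and $\varsigma$ are bounded by \eqref{w2}. With $v_j=2^{-j}+\eps\sqrt j\,2^{-j/2}$, ({\bf A1}) and Lemma \ref{window} give on $\Omega_K$
\begin{equation}\label{osc}
|F_\theta(k)-F_\theta(k')|\le c\,v_j\qquad\text{if }|k-k'|/n\le2^{1-j},\ j\ge1 .
\end{equation}
Let $\mathcal D_j$ be the partition of $\{0,\dots,n-1\}$ according to the value of $\lfloor2^jk/n\rfloor$. On each block of $\mathcal D_j$, let $\Pi_jF$ equal the value of $F$ at the first point of the block. Note that $\Pi_j$ preserves adaptedness and is the identity for $j>J$. Put
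\[
j_0=\lceil\tfrac23\log_2(1/\eps)\rceil,\qquad G_\theta=F_\theta-\Pi_{j_0}F_\theta .
\]
Then $\max_k|G_\theta(k)|\le c\,v_{j_0}\le c\,\eps^{2/3}$ on $\Omega_K$.

\emph{The coarse part.} For a block $I$ let $\chi(I)=\sum_{k\in I}\chi_k$, so that $\E|\chi(I)|^2\le c|I|/n$. By the Cauchy--Schwarz inequality,
\[
|S(\Pi_{j_0}F_\theta)|\le\|\Pi_{j_0}F_\theta\|_n\Big(\sum_{I\in\mathcal D_{j_0}}\frac n{|I|}|\chi(I)|^2\Big)^{1/2}.
\]
The last factor does not depend on $\theta$ and is $O_\P(2^{j_0/2})=O_\P(\eps^{-1/3})$. The first is at most $\|F_\theta\|_n+c\,\eps^{2/3}$ on $\Omega_K$. So this part obeys the required bound. If $j_0>J$, then $G_\theta=0$ and we are done.

\emph{The fine part.} Let $j_0\le j\le J$. We claim that there is a fixed family $\mathcal N_j$ of at most $\exp(c2^j)$ adapted sequences such that, on $\Omega_K$, every $G_\theta$ is within uniform distance
\[
c\min\{v_j,\omega(\eta_j)\}\le c\,(2^{-j}+u_j)
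\]
of a member $g_j$ of $\mathcal N_j$.

If $\omega(\eta_j)<v_j$, take the sequences $G_{\theta'}$ with $\theta'$ in an $\eta_j$-net of $\bar\Theta$, and use ({\bf C}$_\omega$). Otherwise take all deterministic sequences with values in $v_j\mathbb Z^d$ that are constant on the blocks of $\mathcal D_j$ and, inside each block of $\mathcal D_{j_0}$, start from $0$ and have jumps of size at most $c\,v_j$. There are at most $c^{2^j}$ of them. By \eqref{osc}, rounding $\Pi_jG_\theta$ to $v_j\mathbb Z^d$ produces one. The claim follows.

For an adapted sequence $g$ and $x,v>0$, Remark \ref{tools}(iii) gives
\[
\P\big(\Omega_K,\ \max_k|g(k)|\le v,\ |S(g)|\ge xv\big)\le2\mathrm e^{-x^2/c}.
\]
Apply this with $x=x_02^{j/2}$ to the members of $\mathcal N_{j_0}$ when $j=j_0$, and to the differences of members of $\mathcal N_j$ and $\mathcal N_{j-1}$ when $j>j_0$. The exceptional probabilities add up to at most $\sum_{j\ge1}2\exp\{(c-x_0^2/c)2^j\}$, which is small for large $x_0$. Now write
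\[
G_\theta=g_{j_0}+\sum_{j_0<j\le J}(g_j-g_{j-1})+(G_\theta-g_J).
\]
On $\Omega_K$ and outside the exceptional events we obtain, for all $\theta$,
\[
|S(G_\theta)|\le c\,x_0\Big\{2^{j_0/2}v_{j_0}+\sum_{j=j_0}^J2^{j/2}(2^{-j}+u_j)\Big\}+c\,(2^{-J}+u_J)\sum_k|\chi_k| .
\]
Since $\E\sum_k|\chi_k|\le c\,2^{J/2}$, the right side multiplied by $\eps$ is $O_\P(\eps^{4/3}+R_\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $e_k=\delta^{-1}\int_{t_k}^{t_{k+1}}\beta(t)\,\d t-b(\hat Z_k,\mu_k,\theta_0)$. Expanding the contrast by means of \eqref{Z} gives
\begin{equation}\label{Phi}
\Phi_{n,\eps}(\theta)=\delta\sum_kF_\theta(k)^*\hat\sigma_k\{F_\theta(k)-2e_k\}-2\eps S(F_\theta).
\end{equation}
On $\Omega_K$ we have $|e_k|\le c(\eps+\delta)$ by Lemma \ref{window}, and the eigenvalues of $\hat\sigma_k$ lie in $[1/c,c]$. Since $\Phi_{n,\eps}(\hat\theta_{n,\eps})\le0$, Lemma \ref{chain} shows that $x=\|F_{\hat\theta_{n,\eps}}\|_n$ satisfies
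\[
x^2\le O_\P(1)\big\{(\eps^{2/3}+\delta)x+\eps^{4/3}+R_\omega\big\}.
\]
Hence $x^2=O_\P(\eps^{4/3}+\delta^2+R_\omega)$. By ({\bf A1}) and Lemma \ref{window}, $\Xi(\theta)\le c\{\|F_\theta\|_n^2+(\eps+\delta)^2\}$ on $\Omega_K$ for all $\theta$. This proves the bound, and ({\bf A4}) gives consistency.
\end{proof}

\begin{rem}
The terms $\eps^{4/3}+n^{-2}$ form the usual rate for a Lipschitz regression function. Without any regularity in $\theta$, the theorem gives $\Xi(\hat\theta_{n,\eps})=O_\P(\eps^{4/3})$ whenever $\eps^{-2/3}\le n\le\exp(\eps^{-4/9})$. So the failures in Section \ref{s4} disappear if one keeps only an equidistant subgrid of such a size.
\end{rem}

\begin{rem}
The exponent $3/2$ does not arise from finitely many delays. Suppose that $b$ does not depend on $\mu$ and is Lipschitz in $(\zeta(-\tau_1),\dots,\zeta(-\tau_r))$, uniformly in $\theta$, for fixed delays $\tau_i$. Write $G_\theta=\sum_{j=j_0}^J(\Pi_{j+1}-\Pi_j)F_\theta$. On a block $I\in\mathcal D_{j+1}$ the $j$-th term is constant, and it is bounded, uniformly in $\theta$, by a variable of $L^2$ norm $c(2^{-j}+\eps2^{-j/2})$. Since $\|\chi(I)\|_{L^2}\le c\,2^{-j/2}$, we get $\eps\sup_\theta|S(G_\theta)|=O_\P(\eps^{4/3}+\eps^2J)$. Thus $R_\infty$ may be replaced by $\eps^2\log n$ for such drifts.
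\end{rem}

\section{The inconsistency of LSE}\label{s4}

From now on
\begin{equation}\label{scalar}
d=m=1,\qquad T=r_0=1,\qquad\xi=0,\qquad\sigma=1,\qquad\theta_0=0,
\end{equation}
and the drift does not depend on $\mu$ and vanishes at $\theta_0$. Thus $Z=\eps B$, with $B=0$ on $[-1,0]$, and \eqref{Phi} becomes
\begin{equation}\label{Phi2}
\Phi_{n,\eps}(\theta)=\|F_\theta\|_n^2-2\eps S(F_\theta),\qquad S(F)=\sum_{k=0}^{n-1}F(k)\{B(t_{k+1})-B(t_k)\}.
\end{equation}
The second main result shows that the term $R_\omega$ in Theorem \ref{upper} is attained.

\begin{thm}\label{lower}
There is a universal constant $c_*>0$ with the following property. Let $\omega$ be a modulus or $\omega\equiv\infty$. Let $\eps_i\to0$, and suppose that $R_i:=R_\omega(n_i,\eps_i)\ge\eps_i^{4/3}$. Then, in the setting \eqref{scalar} with $\Theta=(-1,1)$, there is a continuous drift $b:\C\times\bar\Theta\to\R$ such that {\rm({\bf A1})--({\bf A4})} and {\rm({\bf C}$_\omega$)} hold, $\Xi(\theta)=\theta^2$, and, along a subsequence, every LSE satisfies
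\[
\P\big(\Xi(\hat\theta_{n_i,\eps_i})\ge c_*\min\{1,R_i\}\big)\longrightarrow1 .
\]
\end{thm}

Theorems \ref{upper} and \ref{lower} give the criterion announced in the introduction.

\begin{cor}\label{iff}
Let $\omega$ be a modulus or $\omega\equiv\infty$, and let $\eps_i\to0$ and $n_i\to\infty$. The LSE is consistent along $(n_i,\eps_i)$ for every equation satisfying {\rm({\bf A1})--({\bf A4})} and {\rm({\bf C}$_\omega$)} if and only if $R_\omega(n_i,\eps_i)\to0$. Under {\rm({\bf A1})--({\bf A4})} alone, the condition is $\eps_i^2(\log n_i)^{3/2}\to0$.
\end{cor}

\begin{exa}\label{exa}
(a) Let $\omega(r)\asymp(\log\frac1r)^{-1/2}(\log\log\frac1r)^{-\alpha}$ near $0$, with $0\le\alpha<1$. Then $2^{j/2}\omega(\eta_j)\asymp j^{-\alpha}$ and $R_\omega\asymp\min\{\eps^2J^{3/2},\eps J^{1-\alpha}\}$. The exact condition is
\[
\log n=o(\eps^{-4/3})\quad\text{if }\alpha\le\tfrac14,\qquad\qquad\log n=o(\eps^{-1/(1-\alpha)})\quad\text{if }\tfrac14<\alpha<1 .
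\]

(b) All restrictions on $n$ can be dropped if and only if $\sum_j2^{j/2}\omega(\eta_j)<\infty$, that is,
\[
\int_0^{1/2}\frac{\omega(r)}{r\sqrt{\log(1/r)}}\,\d r<\infty .
\]
Indeed, $R_\omega\le c\,\eps$ if the series converges. If it diverges, then $R_\omega(n,\eps)\to\infty$ as $n\to\infty$ for each fixed $\eps$. In particular, H\"older continuity in $\theta$ gives consistency with no restriction on $n$.
\end{exa}

We prepare the proof with two lemmas. Fix an integer $q$ with $10\le q\le J/2$. A \emph{path} is a real sequence $w=(w(k))_{k\le n}$ with $w(k)=0$ for $k\le0$, and $\hat w_k\in\C$ is the linear interpolation of $w(k-n),\dots,w(k)$. For two paths and $0\le k'<k\le n$,
\begin{equation}\label{dist}
\|\hat w_k-\hat w'_{k'}\|_\infty=\max_{0\le i\le k}|w(i)-w'(i-(k-k'))| .
\end{equation}
For $0\le\ell\le J$ let $m_\ell=2^{J-\ell}$ and $h_\ell=m_\ell/n\in(2^{-\ell-1},2^{-\ell}]$. An integer $v=(3a-1)m_\ell$, where $a\in\mathbb N$ and $a\le2^{\ell-1}/3$, is called an \emph{$\ell$-marker} of $w$ if
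\[
\max_{v-2m_\ell\le i,i'\le v}|w(i)-w(i')|\le\tfrac12\sqrt{\ell h_\ell}\qquad\text{and}\qquad|w(v+m_\ell)-w(v)|\ge\sqrt{\ell h_\ell}.
\]
Thus a marker is a quiet stretch followed by a large increment, and $v+m_\ell\le n/2$. Call $w$ \emph{good} if, for every $q\le\ell\le J$, it has an $\ell$-marker and $|w(m_\ell)|\ge h_\ell^{3/4}$.

\begin{lem}\label{marker}
The path $w(k)=B(k/n)$ is good with probability at least $1-c\,2^{-q/4}$. Let $w,w'$ be good, let $0\le k'<k<n$ with $k\ge n/2$, and define $\ell$ by $m_\ell\le k-k'<2m_\ell$. Then
\begin{equation}\label{m1}
\|\hat w_k-\hat w'_{k'}\|_\infty\ge h_{\ell\vee q}^{3/4}.
\end{equation}
If $w$ and $w'$ have a common $\ell$-marker, then also
\begin{equation}\label{m2}
\|\hat w_k-\hat w'_{k'}\|_\infty\ge\tfrac14\sqrt{\ell h_\ell}.
\end{equation}
\end{lem}

\begin{proof}
The $\lfloor2^{\ell-1}/3\rfloor$ candidates for an $\ell$-marker involve disjoint sets of increments. For each candidate the two requirements are independent. The first has probability bounded below, and the second has probability at least $c\,\ell^{-1/2}\mathrm e^{-\ell/2}$. So there is no $\ell$-marker with probability at most $\exp\{-c\,\ell^{-1/2}(2/\sqrt{\mathrm e})^\ell\}$. Also $\P(|w(m_\ell)|<h_\ell^{3/4})\le2^{-\ell/4}$. Summing over $\ell\ge q$ proves the first claim.

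For \eqref{m1}, take $i=m_{\ell\vee q}\le k-k'$ in \eqref{dist}, so that the term involving $w'$ vanishes. For \eqref{m2}, take $i=v$ and $i=v+m_\ell$, where $v$ is the common marker. The two values of $w$ differ by at least $\sqrt{\ell h_\ell}$. Both shifted indices lie in $[v-2m_\ell,v]$, so the two values of $w'$ differ by at most half of that amount.
\end{proof}

\begin{lem}\label{block}
There are universal constants $c_0,C_0>0$ such that, for every modulus $\omega$ and all $\eps,n,q$ as above, there is a deterministic function $g:\C\times\R\to[-\eps,\eps]$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $|g(\zeta,y)-g(\zeta',y')|\le C_0\|\zeta-\zeta'\|_\infty+2\omega(|y-y'|)$.
\item[\rm(ii)] $g(\zeta,y)=0$ if $\zeta=0$ or $y\notin(0,3\eta_q)$.
\item[\rm(iii)] With probability at least $1-C_02^{-q/4}$, there is $y\in(0,3\eta_q)$ such that
\[
\eps S\big(g(\hat Z_\cdot,y)\big)\ge c_0\big\{R_\omega-\eps^2(2q)^{3/2}\big\}.
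\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a function of time that fits the noise.} For $2q\le j\le J$, divide $[n-2^{J-1},n]$ into $2^{j-5}$ equal intervals. Let $\psi_{j,a}$ be the tent of height $1$ on the $a$-th interval; its slopes are $\pm2^{j-J-3}$. For a path $w$, let $s_{j,a}(w)\in\{-1,1\}$ be the sign of
\[
N_{j,a}(w)=\sum_{k=0}^{n-1}\psi_{j,a}(k)\{w(k+1)-w(k)\}.
\]
Put $\lambda_j=u_j-u_{j+1}$ for $j<J$ and $\lambda_J=u_J$, and define
\[
f_w=\sum_{j=2q}^J\lambda_j\sum_as_{j,a}(w)\,\psi_{j,a}.
\]
We have $0\le\lambda_j\le u_j$, and the levels from $j$ onwards contribute at most $u_j$ in absolute value. In particular $|f_w|\le u_{2q}\le\min\{\eps,\omega(\eta_q)\}$.

Let $w(k)=B(k/n)$. For each $j$ the variables $N_{j,a}$ are independent centred Gaussians with variance of order $2^{-j}$. Hence $S(f_w)=\sum_j\lambda_j\sum_a|N_{j,a}|$ has mean of order $\sum_j2^{j/2}\lambda_j$. By Minkowski's inequality its standard deviation is at most $c\sum_j\lambda_j$, which is at most $c\,2^{-q}$ times its mean. Summation by parts gives
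\[
\sum_{j=2q}^J2^{j/2}\lambda_j\ge(1-2^{-1/2})\sum_{j=2q}^J2^{j/2}u_j .
\]
By Chebyshev's inequality, with probability at least $1-c\,4^{-q}$,
\begin{equation}\label{gain}
\eps S(f_w)\ge c_0\big\{R_\omega-\eps^2(2q)^{3/2}\big\}.
\end{equation}

\emph{Step 2: coding.} To a good path $w$ we attach a binary word $(d_r)$ consisting of stages $j=2q,\dots,J$, in this order. Stage $j$ lists the signs $s_{j,a}(w)$ and, for each $q\le\ell\le\min\{3j,J\}$, the index of the first $\ell$-marker, written with $\ell$ digits. The length of stage $j$ does not depend on $w$. It is at most $2^{j-5}+9j^2\le2^{j-4}$, because $j\ge20$. So stage $j$ ends within the first $2^{j-3}$ digits. Set
\[
y(w)=\eta_q\Big(1+\sum_{r\ge1}d_r4^{-r}\Big)\in[\eta_q,\tfrac43\eta_q].
\]
If the words of $w$ and $w'$ first differ at stage $j$, then
\begin{equation}\label{sep}
|y(w)-y(w')|\ge\tfrac23\,\eta_q\,4^{-2^{j-3}}\ge\eta_j .
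\end{equation}

\emph{Step 3: compatibility.} We claim that, for good $w,w'$ and $0\le k,k'<n$,
\begin{equation}\label{comp}
|f_w(k)-f_{w'}(k')|\le C_0\,\eps\|\hat w_k-\hat w'_{k'}\|_\infty+2\omega(|y(w)-y(w')|).
\end{equation}
Let $j$ be the first stage at which the words differ, with $j=J+1$ if they agree. The levels below $j$ give the same function $f$ for both paths. By \eqref{sep}, the remaining levels, if any, contribute at most $2u_j\le2\omega(|y(w)-y(w')|)$.

It remains to bound $|f(k)-f(k')|$. By symmetry let $k'<k$. We may assume that $j>2q$ and $k\ge n/2$, since otherwise $f(k)=f(k')=0$. With $\ell$ as in Lemma \ref{marker},
\[
|f(k)-f(k')|\le2\eps\,\Sigma,\qquad\Sigma:=\sum_{i=2q}^{j-1}\sqrt i\,2^{-i/2}\min\{1,2^{i-\ell}\}.
\]

\noindent{\bf Case 1: $\ell<q$.} Here $\Sigma\le c\sqrt q\,2^{-q}\le c\,h_q^{3/4}$, and \eqref{m1} applies.

\noindent{\bf Case 2: $q\le\ell\le3(j-1)$.} Here $\Sigma\le c\sqrt\ell\,2^{-\ell/2}$. The words agree at stage $j-1$, so the paths have a common $\ell$-marker and \eqref{m2} applies.

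\noindent{\bf Case 3: $\ell>3(j-1)$.} Here $\Sigma\le c\sqrt j\,2^{j/2-\ell}\le c\sqrt\ell\,2^{-5\ell/6}\le c\,h_\ell^{3/4}$, and \eqref{m1} applies.

\noindent This proves \eqref{comp}.

\emph{Step 4: extension.} Prescribe $g(\eps\hat w_k,y(w))=f_w(k)$ for all good $w$ and $0\le k<n$, and prescribe $g=0$ on the set described in (ii). We check that these values satisfy (i), which also shows that they are unambiguous. For two points of the first kind this is \eqref{comp}. For comparison with a point $(0,y)$, use \eqref{comp} with $w'=w$ and $k'=0$. For comparison with a point having $y\notin(0,3\eta_q)$, use $|f_w|\le\omega(\eta_q)$.

Since $\omega$ is subadditive, the right side of (i) is a metric on $\C\times\R$. Extend $g$ by Remark \ref{tools}(i) and truncate it at $\pm\eps$. Property (iii) follows from \eqref{gain} and Lemma \ref{marker}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
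We first reduce the case $\omega\equiv\infty$ to that of a modulus. Let $\omega_*(r)=(\log\frac1r)^{-1/2}$ for $r\le\mathrm e^{-2}$, continued as a constant. This is a modulus with $2^{j/2}\omega_*(\eta_j)\ge1$ for $j\ge1$. Hence $R_{\omega_*}=R_\infty$ if $J\le\eps^{-2}$, while both exceed $1$ if $J>\eps^{-2}$ and $\eps$ is small. So we may replace $\infty$ by $\omega_*$.

Let $q_i=\lceil\log_2\log_2(1/\eps_i)\rceil+1$, so that $q_i\to\infty$ and $\eta_{q_i}\le\eps_i^2$. From $\eps_i^{4/3}\le R_i\le\eps_i^2J_i^{3/2}$ we get $10\le q_i\le J_i/2$ for large $i$, and $\eps_i^2q_i^{3/2}=o(R_i)$. Let $g_i$ be given by Lemma \ref{block} for $(\eps_i,n_i,q_i)$. Put
\[
c_1=\min\{c_0,\tfrac14\},\qquad a_i=(c_1\min\{1,R_i\})^{1/2},
\]
and note that $\eps_i=o(a_i)$. Pass to a subsequence on which $a_i\to a$. Set $\vartheta_i=a+\eps_i$ if $a>0$, and $\vartheta_i=a_i$ if $a=0$. Then $\vartheta_i/a_i\to1$. After thinning the subsequence we may assume that
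\[
\vartheta_1+3\eta_{q_1}<1,\qquad\vartheta_{i+1}+3\eta_{q_{i+1}}\le\vartheta_i,\qquad\eps_{i+1}\le\eps_i/n_i .
\]
Define
\[
b(\zeta,\theta)=\theta+\sum_ig_i(\zeta,\theta-\vartheta_i).
\]
For each $\theta$ at most one term of the sum is not identically zero. So $b$ is $C_0$-Lipschitz in $\zeta$, and
\[
|b(\zeta,\theta)-b(\zeta,\theta')|\le|\theta-\theta'|+4\omega(|\theta-\theta'|)\le c\,\omega(|\theta-\theta'|)
\]
by concavity. Moreover $b(\cdot,0)=0$, $X^0=0$ and $b(0,\theta)=\theta$, so $\Xi(\theta)=\theta^2$. All the assumptions therefore hold.

For $\theta\le\vartheta_i$ only terms with index larger than $i$ are present, so $|b(\cdot,\theta)-\theta|\le\eps_i/n_i$. By \eqref{Phi2}, uniformly in such $\theta$,
\[
\Phi_{n_i,\eps_i}(\theta)\ge\tfrac12\theta^2-\eps_i^2-2\eps_i|\theta B(1)|-4\eps_i^2\sup_{t\le1}|B(t)|\ge-O_\P(\eps_i^2).
\]
On the other hand, take $\theta=\vartheta_i+y$ with $y$ as in Lemma \ref{block}(iii). With probability tending to one,
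\[
\Phi_{n_i,\eps_i}(\theta)\le(\theta+\eps_i)^2+2\eps_i\theta|B(1)|-2c_0R_i(1-o(1))\le-\tfrac12c_0R_i ,
\]
because the first two terms add up to $a_i^2(1+o_\P(1))$ and $a_i^2\le c_0R_i$. Since $\eps_i^2=o(R_i)$, every minimiser exceeds $\vartheta_i$ with probability tending to one. The theorem follows with $c_*=c_1/2$.
\end{proof}

\section{The asymptotic distribution of LSE}\label{s5}

The drift in Theorem \ref{lower} was built for a given sampling sequence. We now consider one fixed model, in which the shape of the drift is an infinite-dimensional nuisance parameter. In the setting \eqref{scalar}, let
\begin{equation}\label{semi}
\d X(t)=\theta\,g(X_t)\,\d t+\eps\,\d B(t),\qquad\theta\in\R,\quad g\in\mathcal G,
\end{equation}
where $\mathcal G$ is the set of $1$-Lipschitz functionals on $\C$ with $g(0)=1$. Let $(\hat\theta_{n,\eps},\hat g)$ minimise the contrast over $\R\times\mathcal G$. A minimiser exists because the vectors $(g(\hat Z_k))_{k<n}$ form a compact set that does not contain zero. If $g$ were known, we would have $\eps^{-1}\hat\theta_{n,\eps}\to B(1)$, in agreement with \cite[Theorem 4.1]{RW}.

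\begin{thm}\label{law}
There is a universal constant $\kappa\in(0,\infty)$ such that, in the model \eqref{semi} with $\theta_0=0$,
\[
|\hat\theta_{n,\eps}|=(1+o_\P(1))\big\{\eps|B(1)|+\kappa\,\eps^2(\log n)^{3/2}\big\}
\]
as $\eps\to0$ and $n\to\infty$. In particular, $\hat\theta_{n,\eps}$ is consistent if and only if $\eps^2(\log n)^{3/2}\to0$. If $\eps(\log n)^{3/2}\to\lambda\in[0,\infty)$, then
\[
\eps^{-1}\hat\theta_{n,\eps}\longrightarrow B(1)+\kappa\lambda\,{\rm sgn}\,B(1)\qquad\text{in probability.}
\]
\end{thm}

We first define the constant. Let $\A_i$ be the operator that averages a function over each dyadic interval of length $2^{-i}$ in $[0,1]$. Let $\mathcal H_j$ be the set of step functions on the dyadic intervals of length $2^{-j}$ whose successive values $f_a$ satisfy
\[
|f_a-f_{a'}|\le(2^{-j}|a-a'|)^{1/2}\qquad\text{for all }a,a' .
\]
Averaging these inequalities shows that $\A_i\mathcal H_j\subset\mathcal H_i$ for $i\le j$. All integrals below are over $[0,1]$ and have step integrands, so they are finite sums defined pathwise. Put
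\[
U_j=\max_{f\in\mathcal H_j}\int(f-\A_0f)\,\d B .
\]
Let $U_{i,j}$ be the maximum of $\int(f-\A_if)\,\d B$ when the constraints defining $\mathcal H_{i+j}$ are imposed only within each dyadic interval of length $2^{-i}$. By Brownian scaling, $U_{i,j}$ is the average of $2^i$ independent copies of $U_j$.

\begin{lem}\label{sub}
The limit $\kappa_0=\lim_j\E U_j/j$ exists in $(0,\infty)$, and ${\rm Var}\,U_j\le1$.
\end{lem}

\begin{proof}
Splitting $f-\A_0f$ at $\A_if$ gives $U_{i+j}\le U_i+U_{i,j}$. So $\E U_j$ is subadditive, and the limit exists and is finite. Since $U_j$ is a maximum of centred Gaussian variables with variances at most $1$, the Gaussian Poincar\'e inequality gives ${\rm Var}\,U_j\le1$.

For positivity, let $\psi_I$ be the tent of height $1$ on a dyadic interval $I$. Let $f=\sum_{|I|>2^{-j}}\pm|I|^{1/2}\psi_I$, where each sign is that of $\int\A_j\psi_I\,\d B$. This variable has variance at least $|I|/4$, so $\E\int\A_jf\,\d B\ge cj$. Summing geometric series shows that $f$ is bounded and $\frac12$-H\"older, with a universal constant $C$. Thus $\A_jf/C\in\mathcal H_j$ and $\E|\int\A_0f\,\d B|\le C$, whence $\kappa_0>0$.
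\end{proof}

Let $\hat B_k$ be the interpolated window of $B$ at time $t_k$, and set
\[
V_n=\max\big\{S(\gamma(\hat B_\cdot)):\ \gamma:\C\to\R\text{ is $1$-Lipschitz},\ \gamma(0)=0\big\}.
\]

\begin{lem}\label{lln}
$V_n/(\log n)^{3/2}\to\kappa:=\dfrac{2\sqrt2}{3\log2}\,\kappa_0$ in probability.
\end{lem}

\begin{proof}
We must show that $V_n/J^{3/2}\to\frac23\sqrt{2\log2}\,\kappa_0$. Put $f_\gamma(t)=\gamma(B_t)$. Let $\pi$ be a deterministic partition of $[0,1]$ into $O(n)$ intervals of length $O(1/n)$, with averaging operator $\A_\pi$. The step functions $\gamma(\hat B_{\lfloor nt\rfloor})$ and $\A_\pi f_\gamma$ differ by at most $cH_0\rho(1/n)$. The sum of the absolute increments of $B$ over their common partition is $O_\P(\sqrt n)$. Therefore
\begin{equation}\label{approx}
V_n=\sup_\gamma\int\A_\pi f_\gamma\,\d B+O_\P(\sqrt J).
\end{equation}

\emph{Upper bound.} Fix $D\in\mathbb N$ and take for $\pi$ the dyadic partition of level $D\lceil J/D\rceil$. For $|t-s|\le2^{-i}$ we have $|f_\gamma(t)-f_\gamma(s)|\le H_i\rho(|t-s|)$. Hence
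\[
\int(\A_{i+D}f_\gamma-\A_if_\gamma)\,\d B\le H_i\sqrt{1+(i+D)\log2}\ U_{i,D}.
\]
Almost surely $H_i\to\sqrt2$, and also $U_{i,D}\to\E U_D$ because ${\rm Var}\,U_{i,D}\le2^{-i}$. Sum over the multiples $i$ of $D$ in $[0,J)$, and use $|\A_0f_\gamma|\le\sup_{t\le1}|B(t)|$. This gives
\[
V_n/J^{3/2}\le\tfrac23\sqrt{2\log2}\ \E U_D/D+o_\P(1).
\]
Now let $D\to\infty$.

\emph{Lower bound.} Let $f\in\mathcal H_J$ attain $U_J$. For $i\le J$, continue $\A_if$ to the right of $1$ by its last value, and let $\L_if(t)$ be its mean over $[t,t+2^{-i}]$. If $s<t$ and $z$ is uniform on $[0,2^{-i}]$, the number of multiples of $2^{-i}$ in $(s+z,t+z]$ has mean $2^i(t-s)$. Using $\A_if\in\mathcal H_i$ and Jensen's inequality, we get
\begin{equation}\label{Li}
|\L_if(t)-\L_if(s)|\le\min\{(t-s)^{1/2},\ 2^{i/2}(t-s)\}.
\end{equation}
On a dyadic interval $I$ of length $2^{-i}$, the function $\L_if-\A_if$ is a multiple of the linear ramp $\phi_I$ from $0$ to $1$, with a coefficient of size at most $2^{-i/2}$. Since also $|f-\A_if|\le2^{-i/2}$, we have $|\L_Jf-\L_if|\le3\cdot2^{-i/2}$. Furthermore,
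\[
\Big|\int\A_J(\L_if-\A_if)\,\d B\Big|\le\Delta_i:=2^{-i/2}\sum_{|I|=2^{-i}}\Big|\int\A_J\phi_I\,\d B\Big|,\qquad\E\Delta_i\le1 ,
\]
where $\phi_I=0$ outside $I$. Put $i_0=\lfloor\sqrt J\rfloor$, $\alpha_i=\sqrt{i+1}-\sqrt i$ and
\[
F=\sum_{i=i_0}^{J-1}\alpha_i(\L_Jf-\L_if).
\]
As $\int(f-\A_if)\,\d B\ge U_J-U_i$, Lemma \ref{sub} yields
\begin{equation}\label{Fgain}
\int\A_JF\,\d B\ge\sum_{i=i_0}^{J-1}\alpha_i(U_J-U_i-\Delta_J-\Delta_i)=\big(\tfrac23\kappa_0+o_\P(1)\big)J^{3/2}.
\end{equation}
Here we used $\sum_i\alpha_i\le\sqrt J$, $\sum_i\alpha_i(J-i)\sim\frac23J^{3/2}$ and $\max_{i\le J}\E|U_i-\kappa_0i|=o(J)$.

Let $2^{-\ell-1}<h=|t-s|\le2^{-\ell}$. Apply \eqref{Li} to the terms of $F$ with $i\le\ell$, and the uniform bound $3\cdot2^{-i/2}$ to the others. We obtain
\begin{equation}\label{Fmod}
|F(t)-F(s)|\le\sqrt{(\ell+1)h}+c\sqrt h\le\frac{\rho(h)}{\sqrt{\log2}}+c\sqrt h,\qquad\sup|F|\le c\,2^{-i_0/2}.
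\end{equation}

Fix $\tau\in(0,\frac12)$. Carry out this construction for the Brownian motion $\{B(\tau+(1-\tau)\,\cdot)-B(\tau)\}/\sqrt{1-\tau}$, and set
\[
\tilde F(t)=(1-\tau)^{3/2}\sqrt{2\log2}\,\Big\{F\Big(\frac{(t-\tau)_+}{1-\tau}\Big)-F(0)\Big\}.
\]
We claim that, almost surely, for all large $n$,
\begin{equation}\label{Flip}
|\tilde F(t)-\tilde F(s)|\le\|B_t-B_s\|_\infty,\qquad0\le s<t\le1 .
\end{equation}
The left side vanishes if $t\le\tau$, so let $t>\tau$ and $h=t-s$. By \eqref{Fmod}, for $h\le\frac12$ the left side is at most $(1-\tau)\sqrt2\,\rho(h)+c\sqrt h$. For $h\le\tau$ the right side is at least $\sup_{h\le z\le\tau}|B(z)-B(z-h)|$. So Remark \ref{tools}(ii) gives \eqref{Flip} for $h\le h_*$, where $h_*>0$ is random but does not depend on $n$. For $h>h_*$ the right side is at least $\sup_{z\le h_*}|B(z)|>0$, while $\sup|\tilde F|\to0$. This proves the claim.

By Remark \ref{tools}(i), $\tilde F=f_\gamma$ for some $1$-Lipschitz $\gamma$ with $\gamma(0)=0$. Let $\pi$ divide each of $[0,\tau]$ and $[\tau,1]$ into $2^J$ equal parts. Then \eqref{approx} and \eqref{Fgain} give
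\[
V_n/J^{3/2}\ge(1-\tau)^2\,\tfrac23\sqrt{2\log2}\,\kappa_0-o_\P(1).
\]
Letting $\tau\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
Identify $g\in\mathcal G$ with the sequence $(g(\hat Z_k))_{k<n}$. By \eqref{Phi2}, for fixed $g$ the contrast is minimised at $\theta=\eps S(g)/\|g\|_n^2$, with value $-\eps^2S(g)^2/\|g\|_n^2$. So $\hat g$ maximises $|S(g)|/\|g\|_n$.

The members of $\mathcal G$ are exactly the functionals $g(\zeta)=1+\eps\gamma(\zeta/\eps)$, with $\gamma$ as in the definition of $V_n$. Hence $S(g)$ ranges over $[B(1)-\eps V_n,\,B(1)+\eps V_n]$, while $|\,\|g\|_n-1|\le\eps\sup_{t\le1}|B(t)|$. It follows that
\[
|S(\hat g)|=(1+O_\P(\eps))\{|B(1)|+\eps V_n\},\qquad\hat\theta_{n,\eps}=(1+O_\P(\eps))\,\eps S(\hat g).
\]
Lemma \ref{lln} now gives the first assertion.

Suppose that $\eps(\log n)^{3/2}\to\lambda<\infty$, so that $\eps V_n\to\kappa\lambda$ in probability. A value of $S(g)$ whose sign is opposite to that of $B(1)$ has modulus at most $\eps V_n-|B(1)|$. Since $B(1)\ne0$ almost surely, $S(\hat g)$ has the sign of $B(1)$ with probability tending to one. The limit follows.
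\end{proof}

\end{document}
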